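# Binary decision rules approximate a piecewise smooth policy only if they represent it

Claude

*Autonomous unpublished manuscript*

**Abstract** The binary decision rules of Bertsimas and Georghiou are integer combinations of half-space indicators that take only the values 0 and 1 on a convex uncertainty set. We ask which policies they can approximate in $L^1$ when the number and the positions of the half-spaces are unrestricted. We prove that a piecewise smooth policy can be approximated only if it already coincides with a rule almost everywhere. For one-stage expected-cost problems with a positive density and an almost surely unique optimal binary decision, it follows that either some finite dictionary of half-spaces is exactly optimal, or all dictionaries share a positive optimality gap. The proof classifies the local $L^1$ limits of rules on balls of growing radius: in every dimension $k\ge2$ there are exactly three types. We also prove a volume growth inequality, with the sharp exponent $k-1$, for the region where a rule equals one. It yields a problem with complete recourse in which adaptivity is profitable, but no rule improves on a static decision.

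**Keywords** Adaptive optimization · Binary decision rules · Hyperplane arrangements · Sylvester–Gallai theorem

**Mathematics Subject Classification** 90C15 · 52C30 · 41A30

## 1 Introduction

In this paper, we study how close binary decision rules can come to the optimal policy of an adaptive mixed-integer problem. Let the random vector $\xi$ be supported on a full-dimensional polytope $\Xi\subset\mathbb R^k$, $k\ge2$. Given a matrix $A$ and affine functions $B,c,d,h$, the one-stage problem asks for measurable policies $x:\Xi\to\mathbb R^n$ and $y:\Xi\to\{0,1\}^q$ that solve

$$
\begin{array}{ll}
\text{minimize}&\mathbb E\big(c(\xi)^\top x(\xi)+d(\xi)^\top y(\xi)\big)\\
\text{subject to}&Ax(\xi)+B(\xi)y(\xi)\le h(\xi),\quad\forall\xi\in\Xi.
\end{array}\tag{1.1}
$$

Decision rules replace the policies by finitely parameterised functions, an approach developed for real-valued decisions by Ben-Tal et al. [2]. For binary decisions, Bertsimas and Georghiou [6] fix a *dictionary* $G$, consisting of the constant 1 and finitely many indicators $\mathbf 1(\alpha_i^\top\xi\ge\beta_i)$, and set

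$$
y(\xi)=YG(\xi),\qquad Y\text{ integer},\qquad 0\le YG(\xi)\le 1\quad\forall\xi\in\Xi.\tag{1.2}
$$

Since $Y$ enters linearly, the best rule is found from a single mixed-integer linear problem. This distinguishes (1.2) from the thresholded rules of [5] and from the iterative partitioning methods of [4, 13]. For a box and axis-parallel hyperplanes, the proof of [6, Proposition 6] shows that each component of (1.2) depends on just one coordinate. Oblique hyperplanes are proposed in [6, Sect. 5.1] as a way of improving solution quality.

One might expect a rich enough dictionary to close the optimality gap. Indeed, if $Y$ may be real, the universal approximation theorem [10] implies that every binary policy is an $L^1$ limit of functions satisfying the bounds in (1.2). Khalife et al. [11] show that combinations of half-space indicators cannot represent every piecewise constant function exactly, but this does not restrict approximation.

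The closest earlier work comes from harmonic analysis. In a study of sets invariant under the double Hilbert transform, Abakumov et al. [1] consider two-valued sums of plane waves. They prove that a locally finite line arrangement in the whole plane, with no point on exactly two lines, is a parallel family, a pencil, or an affine image of the triangular lattice [1, Theorem 8]. The three shapes in Theorem 1 below already occur there as examples. Their classification does not settle our question, for two reasons. A bounded set carries other arrangements (Example 1). Moreover, the hyperplanes of an approximating sequence may accumulate everywhere and cancel in the limit.

The goal of this paper is to determine what an unrestricted choice of dictionary can achieve. Our contributions are the following.

1. We classify the $L^1_{\rm loc}$ limits of rules on balls whose radii tend to infinity, in every dimension and with no bound on the number of hyperplanes (Theorem 1). Each limit depends on at most two linear combinations of the parameters.
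2. We prove that a piecewise smooth policy on $\Xi$ is an $L^1$ limit of rules only if it is a rule up to a null set (Theorem 2). If Problem (1.1) has a positive density, a finite and integrable pointwise optimal cost, and an almost surely unique optimal binary decision, then rules are either exactly optimal or bounded away from optimality (Theorem 4).
3. We prove an explicit inequality showing that a rule cannot concentrate its support near an interior point (Theorem 3). We use it to exhibit a problem with complete recourse in which rules recover none of the value of adaptivity.

Section 2 describes the geometry of a single rule, and Sect. 3 treats limits of rules. Section 4 proves the volume inequality, and Sect. 5 returns to Problem (1.1). The proof of Theorem 1 is in the Appendix.

**Notation** We write $|S|$ for Lebesgue measure and $\|\cdot\|$ for the Euclidean norm. The open ball with centre $p$ and radius $r$ is $\mathbb B_r(p)$, and $\mathbb B_r=\mathbb B_r(0)$. Except when discussing feasibility in Sect. 5, we identify functions that agree almost everywhere (a.e.).

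## 2 Geometry of binary decision rules

In this section, we collect the local properties of one component of (1.2).

### 2.1 Structure of the switching set

A *rule* on an open convex set $\Omega\subseteq\mathbb R^k$ is a finite sum

$$
y(\xi)=c_0+\sum_i c_i\,\mathbf 1(\alpha_i^\top\xi\ge\beta_i)\tag{2.1}
$$

that lies in $\{0,1\}$ a.e. on $\Omega$. After merging terms, we assume that all $c_i\ne0$ and that the hyperplanes are distinct and meet $\Omega$. We call them *walls*, and we call the open regions into which they cut $\Omega$ *cells*. Rules are preserved by invertible affine changes of variables, by restriction to open convex subsets, and by restriction to affine subspaces that lie in no wall.

We use the Sylvester–Gallai theorem [8]: if the line through any two points of a finite subset of a real projective space contains a third point of the subset, then the subset is collinear.

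**Proposition 1** *Every rule has the following properties.*

(i) *Each $c_i$, $i\geq 1$, equals $\pm1$, and cells with a common facet have different values.*

(ii) *If a flat of codimension two meets $\Omega$ and lies in exactly $m\ge1$ walls, then $m$ is odd.*

(iii) *The normals of the walls through a point of $\Omega$ span at most two dimensions.*

*Proof* The jump across the $i$th wall is $c_i\neq0$, which gives (i). In particular, $c_i$ determines the value of $y$ immediately on either side of that wall.

Near a generic point of the flat in (ii), the walls form $2m$ wedges with alternating values. Among the $m$ wedges on one side of a given wall, the first and the last both border that wall. They have the same value, so $m$ is odd.

Finally, regard the normals in (iii) as projective points. By (ii), they satisfy the hypothesis of the Sylvester–Gallai theorem. □

*Example 1* The *carry function*

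$$
\kappa(\eta)=\lfloor\eta_1+\eta_2\rfloor-\lfloor\eta_1\rfloor-\lfloor\eta_2\rfloor
$$

is a rule on every bounded open convex subset of the plane. It colours the triangular lattice alternately. On $(-1,1)^2$, the function

$$
\mathbf 1(\xi_1\ge0)+\sum_i\big[\mathbf 1(\xi_2\ge b_i+\epsilon\xi_1)-\mathbf 1(\xi_2\ge b_i-\epsilon\xi_1)\big]
$$

is a rule whenever the $b_i$ are more than $2\epsilon>0$ apart. It is a half-plane with arbitrarily many thin double wedges reversed.

### 2.2 Rules with two uncertain parameters

Let $k=2$. A *vertex* is a point of $\Omega$ on at least two walls, and hence on at least three. A *triangle* is a closed nondegenerate triangle in $\Omega$ whose sides lie on walls. A *tile* is a triangle whose interior is a cell, and we identify it with that cell.

The first lemma is Melchior's Euler count [12] carried out inside a triangle, and we claim no novelty for it. Such counts produce triangular grids in Green and Tao [9] and in [1].

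**Lemma 1** *Every triangle is a union of tiles, and no wall enters its interior through a corner.*

*Proof* The walls induce a connected plane graph on the triangle. Let it have $V$ vertices, of which $b$ are on the boundary, $E$ edges and $F$ bounded faces. From $V-E+F=1$ and $2E\ge3F+b$, we obtain $E\le3V-b-3$.

Interior vertices have degree at least 6, corners at least 2, and other boundary vertices at least 4. Thus $2E\ge6(V-b)+4(b-3)+6$, that is, $E\ge3V-b-3$. Equality holds throughout, so every bounded face has three edges and every corner has degree 2. □

**Lemma 2** *Four walls that cross pairwise in $\Omega$ are concurrent.*

*Proof* If exactly three of them share a point, the fourth meets these in three distinct points. The wall through the middle point enters the triangle bounded by the other three walls through a corner, contrary to Lemma 1.

Now suppose that no three of $\ell_1,\dots,\ell_4$ are concurrent, and let $a_{ij}=\ell_i\cap\ell_j$. Label them so that $a_{12}$ lies between $a_{13}$ and $a_{14}$. Then $\ell_2$ enters the triangle $\ell_1\ell_3\ell_4$ at $a_{12}$ and leaves it through another side, say at $a_{23}$. The point $a_{24}$ is outside the segment $a_{12}a_{23}$. Exchanging $\ell_1$ and $\ell_3$ if necessary, we may assume that $a_{23}$ and $a_{24}$ are on the same side of $a_{12}$.

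The triangles $\ell_1\ell_2\ell_3$ and $\ell_1\ell_2\ell_4$ then have adjacent supplementary angles at $a_{12}$. A third wall through $a_{12}$ enters one of them, contrary to Lemma 1. □

The next lemma shows that a tile far from the boundary almost reproduces itself.

**Lemma 3** *Let $\Delta=uvw$ be a tile with $\operatorname{dist}(\Delta,\partial\Omega)\ge\lambda\operatorname{diam}\Delta$, where $\lambda\ge10$. Then each corner lies on exactly three walls, and the cell across $uv$ is a tile $uvw'$ with*

$$
w'=u+v-w+s(u-w)+t(v-w),\qquad |s|,|t|\le2/\lambda.\tag{2.2}
$$

*If $\lambda\ge100$, the six cells around each corner are tiles of diameter at most $3\operatorname{diam}\Delta$.*

*Proof* Use affine coordinates $\eta$ with $w=(0,0)$, $u=(1,0)$ and $v=(0,1)$. Then $\Omega$ contains $\{|\eta_1|+|\eta_2|<\lambda\}$. Any third wall through $u$ has the form $\eta_1=1+\sigma\eta_2$. By Lemma 2 it does not meet $\eta_1=0$ in $\Omega$, so $|\sigma|\le1/\lambda$. Similarly, a third wall through $v$ is $\eta_2=1+\tau\eta_1$ with $|\tau|\le1/\lambda$. These walls meet at $w'=(1+\sigma,1+\tau)/(1-\sigma\tau)\in\Omega$, which satisfies (2.2).

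By Lemma 1, $uvw'$ is a union of tiles. There is no vertex strictly between $u$ and $v$, so $uv$ is a side of one of them. No wall enters $uvw'$ through $u$ or $v$, so this tile is all of $uvw'$. The third wall through $u$ was arbitrary and contains a side of the unique cell across $uv$. It is therefore unique, and the same applies to the other corners.

By (2.2), passing to a neighbour multiplies the diameter by at most $1.4$. Three steps reach every cell around a corner, and $1.4^3<3$. If $\lambda\ge100$, every tile encountered satisfies the hypothesis with $\lambda=10$. □

**Lemma 4** *Let $u$ be a vertex with $\mathbb B_{1000T}(u)\subseteq\Omega$. If two walls through $u$ each contain another vertex within distance $T$ of $u$, then all cells around $u$ are tiles of diameter at most $15T$. In particular, a cell of diameter at most $T$ and at distance at least $1000T$ from $\partial\Omega$ is a tile.*

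*Proof* Take affine coordinates in which $u=(0,0)$ and the two other vertices are $(1,0)$ and $(0,1)$. After exchanging the coordinates if necessary, a third wall through $u$ is $\eta_2=\tau\eta_1$ with $0<|\tau|\le1$. Some wall through $(1,0)$ has the form $\eta_1=1+\sigma\eta_2$. It meets $\eta_1=0$ inside $[-2,2]^2$ if $|\sigma|\ge1/2$, and it meets $\eta_2=\tau\eta_1$ there otherwise.

Hence $u$ is a corner of a triangle of diameter at most $5T$. By Lemma 1, it is a corner of a tile of diameter at most $5T$, and Lemma 3 applies with $\lambda=100$. For the last assertion, take $u$ to be any corner of the cell. □

## 3 Limits of binary decision rules

In this section, we first describe limits of rules at small scales. We then use the description to rule out curved switching surfaces and corners.

### 3.1 The three local shapes

We distinguish three types of measurable functions $y:\mathbb R^k\to\{0,1\}$. Here $P:\mathbb R^k\to\mathbb R^2$ denotes a surjective affine map.

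- A *ridge* is a function of a single linear form $\alpha^\top\xi$. Constants are included.
- A *fan* is a function $\phi\circ P$, where $\phi(\lambda\eta)=\phi(\eta)$ and $\phi(-\eta)=1-\phi(\eta)$ for $\lambda>0$ and $\eta\ne0$. Its *axis* is $P^{-1}(0)$.
- A *carry* is a function $\kappa\circ P$.

**Theorem 1** *A measurable function $y:\mathbb R^k\to\{0,1\}$ is the $L^1_{\rm loc}$ limit of rules $y_n$ on balls $\mathbb B_{R_n}$ with $R_n\to\infty$ if and only if it is a ridge, a fan or a carry.*

*Proof* The proof is given in Sect. 7. □

### 3.2 Piecewise smooth policies

Let $\Omega=\operatorname{int}\Xi$. The *switching set* $\Gamma$ of a policy $y:\Omega\to\{0,1\}$ consists of the points near which $y$ is not a.e. constant. We call $y$ *piecewise smooth* if $\Gamma\setminus Z$ is an embedded $C^2$ hypersurface with finitely many components, for some relatively closed set $Z$ of $(k-1)$-dimensional Hausdorff measure zero. Semialgebraic policies have this property, by stratification [7].

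**Theorem 2** *If a piecewise smooth policy $y:\Omega\to\{0,1\}$ is an $L^1(\Omega)$ limit of rules, then it is a rule.*

Some regularity is necessary, since every measurable ridge is a limit of rules.

*Proof* Let $p\in\Omega$, and let $M_j\to0$ be invertible matrices such that $y(p+M_j\,\cdot)\to\bar y$ in $L^1_{\rm loc}$. The sets $M_j^{-1}(\Omega-p)$ contain balls about the origin whose radii tend to infinity. On each of these sets, $y(p+M_j\,\cdot)$ is within $L^1$ distance $1/j$ of a rule. By Theorem 1, $\bar y$ is a ridge, a fan or a carry. We apply this observation twice.

*Step 1: The switching surfaces are flat.* Let $p\in\Gamma\setminus Z$. In suitable coordinates centred at $p$, the set $\Gamma$ is locally a graph $\xi_k=\psi(\xi')+o(\|\xi'\|^2)$, where $\psi$ is a quadratic form. The policy takes different values on its two sides. With $M_j=\operatorname{diag}(j^{-1},\dots,j^{-1},j^{-2})$, the limit $\bar y$ exists and its switching set is the graph of $\psi$.

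The switching set of a ridge, a fan or a carry is a union of hyperplanes. Hence $\psi=0$. The second fundamental form of $\Gamma\setminus Z$ thus vanishes, and each component lies in a hyperplane.

Let $\mathcal H$ be this finite family of hyperplanes. A closed set of $(k-1)$-dimensional measure zero does not disconnect an open convex set. Therefore $y$ is constant on each cell of $\mathcal H$ in $\Omega$.

*Step 2: The jumps are constant along hyperplanes.* Fix $H\in\mathcal H$ with normal $\nu$. The other hyperplanes cut $H\cap\Omega$ into pieces, and the jump of $y$ in direction $\nu$ is constant on each piece. Let $p\in\Omega$ be a generic point on the common boundary of two adjacent pieces, and take $M_j=I/j$. The limit $\bar y$ is positively homogeneous, and its switching set lies in finitely many hyperplanes through the origin.

Thus $\bar y$ is not a carry. If it is a ridge, it is a constant or the indicator of a half-space with the origin on its boundary. If it is a fan, it is either such an indicator, or it has two switching hyperplanes and its axis contains the origin. In every case $\bar y(\xi)+\bar y(-\xi)$ is constant.

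Let $e$ be parallel to $H$ and point from $p$ into one piece, so that $-e$ points into the other. For small $\epsilon>0$, we obtain

$$
\bar y(e+\epsilon\nu)-\bar y(e-\epsilon\nu)=\bar y(-e+\epsilon\nu)-\bar y(-e-\epsilon\nu).
$$

The two jumps are therefore equal. Since $H\cap\Omega$ is convex, all its pieces have the same jump $c_H$. Let $H^+$ be the half-space into which $\nu$ points. Then $y-\sum_{H\in\mathcal H}c_H\mathbf 1_{H^+}$ has no jump between adjacent cells, so it is constant. □

## 4 Binary decision rules for localized policies

In this section, we give a quantitative obstruction to approximating a decision that should be taken only in a small region.

**Theorem 3** *Let $y$ be a rule on $\mathbb B_R(p)\subset\mathbb R^k$, and let $E=\{y=1\}$. For $0<r\le R$,*

$$
|E\cap\mathbb B_r(p)|\le17\,\big(10^5\,r/R\big)^{k-1}\,|E\cap\mathbb B_R(p)|.\tag{4.1}
$$

A thin slab through $p$ shows that the exponent cannot be increased. We have not optimized the constants.

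*Proof* Normalize $p=0$ and $R=1$, and put $\delta=10^{-5}$. We may assume $r\le\delta$. We first prove, for $k=2$, that

$$
|E\cap\mathbb B_r|\le17\,(r/\delta)\,|E\setminus\mathbb B_\delta|.\tag{4.2}
$$

Consider the cells with value one that meet $\mathbb B_r$. Call such a cell *short* if it lies in $\mathbb B_{4\delta}$, and *long* otherwise.

*Long cells.* A long cell $C$ contains a point $a$ with $\|a\|=4\delta$. For integers $0\le j\le\delta/r$, let $\theta_j=1/2+jr/(4\delta)$. The sets $(1-\theta_j)(C\cap\mathbb B_r)+\theta_ja$ lie in the disjoint balls $\mathbb B_{r/2}(\theta_ja)$. They are contained in $C\setminus\mathbb B_\delta$, and each has area at least $|C\cap\mathbb B_r|/16$. Hence

$$
|C\cap\mathbb B_r|\le16\,(r/\delta)\,|C\setminus\mathbb B_\delta|.\tag{4.3}
$$

*Short cells.* These are tiles, by Lemma 4. Assign each of them to a wall containing one of its longest sides. Among the tiles assigned to a wall $\ell$, let $\Delta_0=u_0v_0w_0$ have the greatest height $h_\ell$ over $\ell$. Let its base $u_0v_0\subset\ell$ have length $L\le8\delta$. All tiles assigned to $\ell$ lie on the same side of it, so they cover area at most $2rh_\ell$ in $\mathbb B_r$.

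We continue $\Delta_0$ to a row of tiles $\Delta_j=u_jv_jw_j$, $0\le j\le100\delta/L$. Crossing $v_jw_j$ gives a tile $v_jw_jw_{j+1}$. Crossing $v_jw_{j+1}$ then gives $\Delta_{j+1}$, with $u_{j+1}=v_j$. Exactly three walls pass through $v_j$, so the bases $u_jv_j$ are consecutive segments of $\ell$. Every $\Delta_j$ has value one.

To justify these uses of Lemma 3, let $M_j$ have columns $v_j-u_j$ and $w_j-u_j$. We show inductively, in the $\ell^1$ operator norm, that

$$
\|M_0^{-1}M_j-I\|_1\le(1+48L)^j-1\le e^{4800\delta}-1<0.1.\tag{4.4}
$$

If (4.4) holds up to $j$, the bases so far have lengths in $[0.9L,1.1L]$, and $\operatorname{diam}\Delta_j\le1.2L$. Thus $\Delta_j$ and its neighbour have diameter at most $2L$ and lie in $\mathbb B_{1/2}$. Lemma 3 applies to both with $\lambda=1/(4L)$. In the basis $M_j$, it gives

$$
v_{j+1}-v_j=(1+t')(1+s,\,t)+s'(1,-1),\qquad w_{j+1}-v_j=(s,\,1+t),
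$$

where $|s|,|t|,|s'|,|t'|\le8L$. Hence $\|M_j^{-1}M_{j+1}-I\|_1\le48L$, which completes the induction.

By (4.4), $|\Delta_j|\ge0.81|\Delta_0|\ge Lh_\ell/4$. The tiles with $j\ge50\delta/L$ lie outside $\mathbb B_\delta$, and there are at least $42\delta/L$ of them. Their total area is at least $10\delta h_\ell$. A tile belongs to the rows of at most three walls. Consequently, the short cells contribute at most

$$
2r\sum_\ell h_\ell\le\frac{6r}{10\delta}\,|E\setminus\mathbb B_\delta|.
$$

Together with (4.3), this proves (4.2).

*Higher dimensions.* Let $\Pi$ be a uniformly random two-dimensional linear subspace. Almost surely, $y$ restricts to a rule on $\Pi\cap\mathbb B_1$. By (4.2),

$$
\int_{E\cap\Pi\cap\mathbb B_r}\|\xi\|^{k-2}\le17\,(r/\delta)^{k-1}\int_{E\cap\Pi}\|\xi\|^{k-2}.
$$

In polar coordinates, the expectation of $\int_{S\cap\Pi}\|\xi\|^{k-2}$ is a fixed multiple of $|S|$. Taking expectations gives (4.1). □

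## 5 Consequences for adaptive optimization problems

In this section, we return to Problem (1.1). For $v\in\{0,1\}^q$, define

$$
Q(\xi,v)=d(\xi)^\top v+\inf\{c(\xi)^\top x:Ax+B(\xi)v\le h(\xi)\},\qquad Q^*(\xi)=\min_vQ(\xi,v).
$$

We make the following assumptions.

- (A1) The distribution of $\xi$ has a density that is positive a.e. on $\Xi$.
- (A2) The function $Q^*$ is finite on $\Xi$ and integrable.
- (A3) The minimizer $y^*(\xi)$ of $Q(\xi,\cdot)$ is almost surely unique.

Under (A2), assumption (A3) holds after adding almost any constant vector to $d$. Indeed, each difference $Q(\xi,v)-Q(\xi,v')$ has at most countably many finite values of positive probability.

The optimal value of (1.1) is $V^*=\mathbb E\,Q^*$. Let $V(G)$ be the optimal value when $y$ is restricted to (1.2) and $x$ remains fully adaptive. Restricting $x$ as well can only increase this value.

**Theorem 4** *Under* (A1)–(A3), *exactly one of the following holds.*

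(i) *Every component of $y^*$ is a.e. a rule, and $V(G)=V^*$ for a dictionary formed from their walls.*

(ii) *There is $\gamma>0$ such that $V(G)\ge V^*+\gamma$ for every dictionary $G$.*

*Proof* The alternatives are exclusive. Suppose that (ii) fails. Then there are policies $y_n$ of the form (1.2) with $\mathbb E\big(Q(\xi,y_n(\xi))-Q^*(\xi)\big)\to0$. By (A3), the excess cost of the second best decision is almost surely positive. Hence $y_n\to y^*$ in probability, and in $L^1(\Omega)$ by (A1). The functions $Q(\cdot,v)$ are semialgebraic, and so is $y^*$ if ties are broken lexicographically. By Theorem 2, each component of $y^*$ is a.e. a rule.

It remains to satisfy the constraints at every point of $\Xi$. Choose $p\in\Omega$ on no wall, and let $G$ consist of the constant and the indicators of the closed half-spaces that are bounded by walls and contain $p$. By Proposition 1(i), $y^*=YG$ a.e. for an integer matrix $Y$.

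For $\xi\in\Xi$ and all small $\epsilon>0$, the points $\xi+\epsilon(p-\xi)$ lie in one open cell of the dictionary, on which $G$ equals $G(\xi)$. Thus $v=YG(\xi)$ is binary, and $Q(\cdot,v)<\infty$ a.e. on that cell. The set $\{Q(\cdot,v)<\infty\}$ is a projection of a polyhedron and is therefore closed. It follows that it contains $\xi$, which proves (i). □

In particular, (ii) holds if some component of $y^*$ has a curved switching surface. It also holds if some component equals one exactly on a full-dimensional convex polyhedron with two facets that meet in the interior of $\Xi$.

*Example 2* Let $\xi$ be uniform on $[-R,R]^k$. An activity earns one unit and costs $\|\xi\|_1$ to carry out:

$$
\begin{array}{ll}
\text{minimize}&\mathbb E\big(\sum_ix_i(\xi)-y(\xi)\big)\\
\text{subject to}&x_i(\xi)\ge\pm\xi_i-R(1-y(\xi)),\quad x_i(\xi)\ge0,\quad i=1,\dots,k,\quad\forall\xi\in\Xi.
\end{array}
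$$

Every binary policy is feasible, with $Q(\xi,0)=0$ and $Q(\xi,1)=\|\xi\|_1-1$. Thus $y^*=\mathbf 1(\|\xi\|_1\le1)$ and $V^*<0$. For every $R>1$, Theorem 4 gives a gap common to all dictionaries.

For $R\ge2\cdot10^7$, Theorem 3 shows that at least half of the volume of $\{y=1\}$ lies outside $\mathbb B_2$, for every rule $y$. We have $Q(\xi,1)\ge1$ there, and $Q(\xi,1)\ge-1$ everywhere. Therefore $V(G)=0$ for every $G$, and no rule improves on the static decision $y=0$.

## 6 Conclusions

In this paper, we have shown that enlarging the dictionary in (1.2) does not approximate any piecewise smooth policy that some finite dictionary does not already represent. Under (A1)–(A3), convergence to the optimal value is possible only when that value can be attained.

Theorems 1–3 concern policies alone, so they apply to each stage of a multistage rule. Theorem 4 is proved for one-stage problems, and its gap comes from a compactness argument that gives no numerical value. We do not know whether Theorem 2 extends to integer combinations with values in $\{0,\dots,K\}$ for fixed $K\ge2$, since Proposition 1(ii) then fails.

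## 7 Appendix: Technical proofs

In this section, we prove Theorem 1. Lemma 5 shows that degenerating tiles occupy negligible area, and Lemma 6 treats walls that become parallel.

Let $y_n$ be rules on $\mathbb B_{R_n}$, with $R_n\to\infty$ and $y_n\to y$ in $L^1_{\rm loc}$. Pass to a subsequence along which $y_n\to y$ a.e. and the sets of walls converge in the Painlevé–Kuratowski sense [14, Chap. 4]. We obtain a possibly empty set $\mathcal L$ of *limit walls*. Each member of $\mathcal L$ is a limit of walls of $y_n$, and each subsequential limit of walls belongs to $\mathcal L$.

For $k=2$, let $U_n(\rho)$ be the union of the tiles of $y_n$ contained in $\mathbb B_\rho$.

**Lemma 5** *Let $k=2$, and suppose that no subsequence has tiles converging to a nondegenerate triangle. Then $|U_n(\rho)|\to0$ for every $\rho$.*

*Proof* By compactness, the largest area of a tile in $\mathbb B_\rho$ tends to zero. Let $\Delta$ be such a tile, with longest side $uv$ and corresponding height $h$. Since $h^2\le2|\Delta|$, these heights tend to zero uniformly.

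For large $n$, Lemma 3 gives a tile $\Delta'\subset\mathbb B_{4\rho}$ across $uv$. Its height is at least $0.6h$, and the foot of that height is within $0.2\|u-v\|$ of the segment $uv$. Hence the isosceles triangle $K\subset\Delta$ with base $uv$ and height $h/4$ has its mirror image in $uv$ inside $\Delta'$.

Fix a continuous function $g$. For $\xi\in K$ with mirror image $\xi'$, we have $|y_n(\xi)-y_n(\xi')|=1$ a.e. For large $n$, we also have $|g(\xi)-g(\xi')|\le1/2$, uniformly over all these tiles. Therefore

$$
|\Delta|/8=|K|/2\le\int_{\Delta\cup\Delta'}|y_n-g|.
$$

Each tile occurs at most once as $\Delta$ and at most three times as $\Delta'$. Summing gives

$$
\limsup_n|U_n(\rho)|\le32\int_{\mathbb B_{4\rho}}|y-g|,
$$

and the right-hand side can be made arbitrarily small. □

**Lemma 6** *Let $k=2$, with horizontal coordinate $t$ and vertical coordinate $z$.*

(a) *If all limit walls are horizontal, then $y$ depends only on $z$.*

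(b) *If $\mathcal L$ consists of the line $t=0$ and at least two horizontal lines, then $y$ is the indicator of a half-plane.*

*Proof* In both cases $\mathcal L$ has at most two directions, so Lemma 5 applies. Fix $T>0$ and let $X=[-2T,2T]^2$. In case (b), take $T$ so large that two horizontal limit walls have heights in $(-T,T)$.

There are $\sigma_n\to0$ such that, for large $n$, every wall meeting $X$ is of one of two kinds. A *flat* wall has slope at most $\sigma_n$ in absolute value. A *steep* wall is nearly vertical and meets $X$ within $|t|\le\sigma_n$. Steep walls occur only in case (b), and each has at least two vertices in $X$.

Call a point of $X$ *good* if it lies on no wall and outside $U_n(100T)$. By Lemma 5, every point of $X$ is a limit of good points. Since $\operatorname{diam}X<6T$, Lemma 4 gives the following property for large $n$.

> (∗) If $u\in X$ is a corner of the cell of a good point, then at most one wall through $u$ has another vertex in $X$.

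In particular, some wall through such a corner has no other vertex in $X$, and this wall is flat.

*Step 1: Removing the steep wall.* In case (b), take a good point near $t=T/2$, midway between the two chosen horizontal limit walls. Its cell lies between two flat walls that converge to them, and to the right of a steep wall. Hence it has a leftmost corner $u\in X$ with height in $(-T,T)$.

A flat wall through $u$ has no other vertex in $X$, but it crosses every steep wall inside $X$. So all steep walls pass through $u$, and by (∗) there is only one.

Let $s_n$ be the term of $y_n$ for this wall, written as $\pm1$ times the indicator of its right-hand side. For large $n$, this wall does not depend on $T$. Along a subsequence, $s_n\to s=\pm\mathbf 1(t\ge0)$. In case (a), set $s_n=s=0$. Put $f_n=y_n-s_n$ and $f=y-s$. Any two essential values of $f_n$ differ by at most 2, and on $X$,

$$
f_n(t,z)=c_0+\sum_ic_i\,\mathbf 1(z\ge\ell_i(t)),\tag{7.1}
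$$

where the affine functions $\ell_i$ describe the flat walls.

*Step 2: Lines with at most one crossing.* Call a line $z=m(t)$ *quiet* if its slope is at most $\sigma_n$ in absolute value and, over $[-T,T]$, at most one of its points lies on a flat wall other than itself. We claim that for every $b\in(-T,T)$ there are quiet lines converging to $z=b$.

Choose good points $p_n\to(T/2,b)$. If the horizontal line through $p_n$ meets no flat wall over $[-T,T]$, it is quiet. Otherwise, a flat wall passes within vertical distance $2T\sigma_n$ of $p_n$. Let $p_n'$ be the nearest point of a wall on the vertical line through $p_n$. It lies on the boundary of the cell of $p_n$, and on a flat wall $\ell$.

If $\ell$ has no vertex over $[-T,T]$, it is quiet. If it has, the one nearest to $p_n'$ is a corner of the cell of $p_n$, at height $b+o(1)$. By (∗), a wall through that corner is quiet. This proves the claim.

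*Step 3: Integrating between quiet lines.* Let $-T<b<b'<T$, with quiet lines $m_n\to b$ and $m_n'\to b'$. By (7.1),

$$
S_n(t):=\int_{m_n(t)}^{m_n'(t)}f_n(t,z)\,dz=c_0(m_n'-m_n)+\sum_ic_i(m_n'-\ell_i)_+-\sum_ic_i(m_n-\ell_i)_+.
$$

The last sum has at most one kink in $[-T,T]$. Its slope changes there by $\sum_{i\in I}c_i|\dot m_n-\dot\ell_i|$, where dots denote slopes and $I$ indexes the flat walls through the crossing point.

Order $I$ by slope. The partial sums of the $c_i$ are differences of values of $f_n$ just to the right of that point, so they are at most 2 in absolute value. On $[-\sigma_n,\sigma_n]$, the function $v\mapsto|\dot m_n-v|$ has maximum and total variation at most $2\sigma_n$. Summation by parts bounds the change of slope by $8\sigma_n$. The same bound holds for $m_n'$.

Thus $S_n$ is within $32T\sigma_n$ of an affine function on $[-T,T]$. Its $L^1$ limit $S(t)=\int_b^{b'}f(t,z)\,dz$ is therefore affine there. Since $T$ can be arbitrarily large and $S$ is bounded, $S$ is constant. Applying this to all rational $b<b'$ shows that $f$ depends only on $z$.

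This proves (a). In case (b), both $f(z)$ and $f(z)\pm1$ are binary, with a fixed sign. Hence $f$ is constant, and $y$ is the indicator of a half-plane. □

*Proof of Theorem 1* A carry is a rule on every ball, and so is a ridge with finitely many steps. A fan with finitely many sectors is a rule, because its jump is the same on both halves of each switching hyperplane. General ridges and fans are limits of these. This proves sufficiency. For necessity, we begin with the plane.

*The case $k=2$.* Suppose first that some subsequence has tiles converging to a nondegenerate triangle $\Delta$. By Lemma 3 with $\lambda\to\infty$, their neighbours converge to the images of $\Delta$ under half-turns about the midpoints of its sides. Repeating this, every triangle of an affine triangular lattice is a limit of tiles, and $y$ alternates between adjacent triangles. Both alternating colourings are carries, since $\kappa(-\eta)=1-\kappa(\eta)$ a.e.

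Otherwise, Lemma 5 applies. Then the limit walls bound no nondegenerate triangle or parallelogram. If they did, the approximating walls would bound polygons of area bounded away from zero inside a fixed ball. By Lemma 4, these would eventually be unions of tiles, contrary to Lemma 5.

It follows that any three limit walls with distinct directions are concurrent. If three directions occur, all limit walls pass through one point, because any further line differs in direction from two of those three. If exactly two directions occur, one of them is represented by a single line. After an affine change of variables, Lemma 6 covers all possibilities except the following two.

First, $\mathcal L$ may consist of two or three concurrent lines. Remove a small neighbourhood of these lines from a large ball. For large $n$, the restriction of $y_n$ to the remaining set lies in the finite-dimensional space spanned by 1 and the half-plane indicators of these lines. The same is then true of $y$. Letting this set exhaust the complement of the lines, we find that $y$ is a rule with concurrent walls. By Proposition 1, it is a constant or a fan.

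Second, $\mathcal L$ may contain four lines through a point $v$. By Lemma 2, four approximating walls eventually share a point $v_n\to v$. Any other wall meeting a fixed ball makes an angle bounded away from zero with at least three of them. For large $n$ it crosses those three in $\mathbb B_{R_n}$, so it passes through $v_n$ by Lemma 2. By Proposition 1, $y_n$ eventually agrees on each ball about $v$ with a fan centred at $v_n$. The identities defining a fan pass to the limit, so $y$ is a fan.

*The case $k\ge3$.* If three limit walls had independent normals, their approximating walls would eventually meet in $\mathbb B_{R_n}$, contrary to Proposition 1(iii). Hence the normals of all limit walls lie in a two-dimensional subspace $N$.

Some nonzero $a\in N$ is parallel to at most one limit wall. Otherwise we could choose four limit walls whose traces on $N$ are pairwise nonparallel and not concurrent. For large $n$, the traces of their approximating walls on any translate sufficiently near $N$ would cross pairwise in $\mathbb B_{R_n}$ without being concurrent. On a generic translate, distinct walls do not cut out the same line, so these traces would be walls of the restricted rule. This contradicts Lemma 2.

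Fix a nonzero $w\in N^\perp$. Almost every translate $\Pi$ of $\operatorname{span}(a,w)$ lies in no wall and in no limit wall, and satisfies $y_n\to y$ a.e. on $\Pi$. Every subsequential limit of walls of $y_n|_\Pi$ is then the trace of a member of $\mathcal L$, and so is parallel to $w$. By Lemma 6(a), $y|_\Pi$ is invariant under translation by $w$. By Fubini's theorem, so is $y$.

Thus $y$ depends only on the orthogonal projection of $\xi$ onto $N$. The planar case, applied on almost any translate of $N$, shows that $y$ is a ridge, a fan or a carry. □
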